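# Empty modes pay the price of locality in fermionic readout at low filling

Claude

*Autonomous unpublished manuscript*

In the Jordan–Wigner encoding it is expensive to read each qubit separately. Chen showed that, for $k$ particles in $n\ge 2k$ modes, a correlation function of order $q$ chosen after the measurements then takes of order $k^{2q}/\epsilon^2$ copies, against $k^q/\epsilon^2$ for arbitrary single-copy measurements, and that readout errors make the cost grow with $n$. We show that at low filling a change of encoding removes both penalties without adding a qubit. For each fixed $q$ there is a constant $\alpha_q>0$ such that, whenever $k\le\alpha_q n$, some encoding of the Majorana operators by Pauli strings on exactly $n$ qubits attains the optimal cost $O_q(k^q)$ with nonadaptive single-qubit Pauli measurements. The estimators are computable in polynomial time and remain exactly unbiased when an adversary flips up to $\alpha_q n$ outcomes of every copy. For a one-body observable with matrix $h$ their second moment is $O_q(k\|h\|_{\rm F}^2)$, as for error-free orbital rotations. The encoding depends on $n$, $k$ and $q$, has long strings, and comes with constants that are far from practical. For states with no bound on the particle number, we give an explicit $n$-qubit encoding in which $2n+1$ Pauli settings measure all quadratic Majorana monomials when $2n+1$ is a power of three. We also prove that on such states no $n$-qubit Pauli encoding keeps a linear cost under independent single-qubit readout errors of constant rate.

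## I. INTRODUCTION

A quantum simulation of fermions usually ends with the measurement of correlation functions of low order. Classical shadows [2] allow these to be selected after the data have been taken. For $k$ particles in $n$ modes, random orbital rotations estimate any element of the $q$-particle reduced density matrix from $O_q(k^q/\epsilon^2)$ copies, and no measurement of single copies has a better scaling [3–5]. Each copy, however, must pass through a newly drawn entangling circuit.

Chen [1] determined what is lost when that circuit is omitted in the Jordan–Wigner encoding. Single-qubit measurements need of order $k^{2q}/\epsilon^2$ copies, a loss that Ref. [1] calls the price of locality. Readout errors add a second and larger loss. If each bit is flipped with probability $e$, the cost of a hopping term grows as $(1+ne)^{k-1}$ at fixed $k$, even when the term is known beforehand. Every empty mode is then a source of false counts. Reference [1] ends by asking whether other encodings permit single-qubit readout at a cost that does not depend on the number of modes.

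Here we show that the empty modes can instead be made to pay for both losses. Like the Jordan–Wigner encoding, our encoding represents the whole Fock space on $n$ qubits and each Majorana operator by one Pauli string. It has no ancillas and no stabilizers. Its only redundancy is the knowledge that few modes are occupied.

We prove three results.

1. *Locality and readout errors cost only a constant factor at low filling.* Fix $q$ and let $k\le\alpha_q n$. In a suitable $n$-qubit encoding, single-qubit Pauli measurements with bases drawn in advance have the optimal cost $O_q(k^q)$ on all states with at most $k$ particles. They also obey a Frobenius-norm bound for one-body observables, such as momentum occupations. Both statements survive $\alpha_q n$ readout errors per copy, which may be correlated and need no calibration (Theorem A).
2. *With ideal readout, quadratic observables need no assumption on the state.* An explicit $n$-qubit encoding measures all $n(2n-1)$ quadratic Majorana monomials in $2n+1$ Pauli settings if $2n+1$ is a power of three, and in $O(n)$ settings in general. No single-copy measurement has a cost below $2n-1$ (Theorem B).
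3. *The tolerance to errors requires an assumption on the state.* On arbitrary states, single-qubit readout with independent errors of probability $e$ costs $\Omega(n^{1+\kappa})$ for quadratic monomials in every $n$-qubit Pauli encoding, where $\kappa=2\log_3[1/(1-2e)]$ (Theorem C).

TABLE I. Copies needed with single-qubit measurements on $n$ qubits, in units of $1/\epsilon^2$, at fixed order $q\le k$. The last entry of the second row assumes $e\le\alpha_q/2$ and allows an additional failure probability per copy that is exponentially small in $n$.

| Encoding and states | Ideal readout | Independent errors of probability $e$ |
|---|---|---|
| Jordan–Wigner, $k\le n/2$ particles [1] | $\Theta(k^{2q})$ | $\Theta((1+ne)^{k-1})$ for $q=1$ and fixed $k$ |
| Theorem A, $k\le\alpha_q n$ particles | $\Theta(k^q)$ | $\Theta(k^q)$ |
| Best Pauli encoding, arbitrary states, $q=1$ | $\Theta(n)$ | $\Omega(n^{1+\kappa})$ |

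The results are stated in Sec. II. Section III describes the main construction, Sec. IV turns to arbitrary states, and Secs. V and VI discuss earlier work and limitations. The Appendices contain the proofs.

## II. SETTING AND MAIN RESULTS

*Encodings.* The Majorana operators of $n$ modes are $\gamma_{2i-1}=c_i+c_i^\dagger$ and $\gamma_{2i}=\mathrm i(c_i^\dagger-c_i)$. An *$n$-qubit Pauli encoding* represents them by $2n$ pairwise anticommuting Hermitian Pauli strings on $n$ qubits. Equivalently, it conjugates the Jordan–Wigner strings by a fixed Clifford unitary. The copies of the state are supplied in the encoding. A state has *at most $k$ particles* if it is supported on the configurations with at most $k$ occupied modes. All statements also hold for holes.

*Observables.* A *monomial* of degree $2j$ is a product of $2j$ distinct Majorana operators, with a phase that makes it Hermitian. Its *endpoints* are the modes that contribute exactly one factor. Every element of the $q$-particle reduced density matrix is the expectation of a combination of at most $4^q$ monomials of even degree at most $2q$, with bounded coefficients.

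*Measurements and cost.* A *setting* assigns one of $X,Y,Z$ to each qubit. Our protocols draw a setting independently for each copy, without knowing the observable. An estimator is a function of the setting and of the recorded outcomes of one copy. The *cost* of an unbiased estimator is its largest second moment over the allowed states.

**Theorem A** (Optimal readout without ancillas)**.** *For every $q\ge1$ there are constants $0<\alpha_q\le1/2$ and $C_q$ with the following property. For all $n$ and $1\le k\le\alpha_q n$ there are an $n$-qubit Pauli encoding and a distribution of settings such that, on all states with at most $k$ particles:*

*(i) every monomial of degree $2j\le2q$ has an unbiased estimator with second moment at most $C_qk^j$;*

*(ii) every observable $\sum_{i,j}h_{ij}c_i^\dagger c_j$ with Hermitian $h$ has an unbiased estimator with second moment at most $C_q\,k\,\|h\|_{\rm F}^2$.*

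*The values of these estimators do not change if any $\alpha_q n$ or fewer of the outcomes are flipped. At fixed $q$, constructing the encoding, drawing a setting and evaluating an estimator take time polynomial in $n$.*

**Corollary 1** (Number of copies)**.** *In the setting of Theorem A, any element of the $q$-particle reduced density matrix, chosen after the measurements, can be estimated to within $\epsilon$ with probability $1-\delta$ from*
$$M=O_q\big(k^q\epsilon^{-2}\log(1/\delta)\big)$$
*copies. If instead the outcomes are flipped independently with probabilities at most $\alpha_q/2$, the failure probability is at most $\delta+M\exp(-\alpha_q^2n/2)$.*

The corollary follows from the median of means and Hoeffding's inequality. Its bound is optimal. By Proposition 1 of Ref. [1], which builds on Ref. [4], arbitrary adaptive single-copy measurements without errors need $\Omega_q(k^q\epsilon^{-2}\log(1/\delta))$ copies when $q\le k\le n/2$, $\delta\le1/8$ and $\epsilon$ is below a constant that depends on $q$. That bound does not depend on the encoding. At higher filling, Theorem A applies after empty modes have been added to reach $\lceil k/\alpha_q\rceil$ qubits.

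**Theorem B** (Simplex encoding)**.** *If $2n+1$ is a power of three, there is an $n$-qubit Pauli encoding with $2n+1$ settings such that every quadratic monomial is diagonal in one of them. With ideal readout every such monomial then has cost $2n+1$ on arbitrary states. For general $n$ the same holds with at most $9(2n+1)$ in place of $2n+1$. For every single-copy measurement, some quadratic monomial has cost at least $2n-1$ on arbitrary states.*

**Theorem C** (Readout errors on arbitrary states)**.** *Fix any $n$-qubit Pauli encoding. Suppose that each qubit is measured once per copy by a two-outcome measurement, whose result is flipped independently with probability $e<1/2$. The measurements may depend on all earlier recorded results. If every quadratic monomial, chosen afterwards, can be estimated on every state to within $\epsilon\le1/4$ with probability at least $2/3$, then*
$$M\ge\frac{n\,(n-\frac12)^{\kappa}}{72\,\epsilon^2},\qquad \kappa=2\log_3\frac1{1-2e}.$$

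## III. WHY EMPTY MODES REMOVE THE PRICE

We describe the encoding by a Clifford circuit acting on the Jordan–Wigner qubits. This circuit only defines the Pauli strings of the encoding. It is the same for every setting and is not run at readout.

### A. A dilute block as a measuring device

The natural plan is to use nearly empty modes as ancillas. The difficulty is that no mode can be set aside for this purpose, because any mode may be an endpoint of the observable. We therefore divide the modes into a constant number of blocks and let the setting decide their roles. It declares $2q$ random blocks *active* and the others *idle*. With constant probability all endpoints are active.

Most qubits of a block, its *body*, are treated as the qubits of a quantum code, although the state does not lie in the code space. An idle body is read in $Z$. Its occupations $x$ and its readout errors $w$ are both sparse, so the syndrome reveals $x+w$. Once this is subtracted, the logical bits of the code are known without error and can serve as pointers. One pointer holds a copy of the syndrome of $x$ alone, which separates particles from false counts. Other pointers record $X$-type operators of nearby blocks.

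An active body is read in $X$, which teleports the content of its block to a fixed register, the *port*. The readout errors of this step are corrected with a syndrome recorded by an idle neighbor. All pointer couplings are diagonal in the $X$ basis, so they do not harm an active block. The pointers also measure a fixed set of qubits that is not read out at this stage, and so leave it in a known state. The result is a fixed register that holds the active modes, together with a much larger fixed register of clean ancillas (Lemma 2).

### B. Permuting the modes by a choice of bases

Reading a suitably coupled ancilla in $Y$ instead of $X$ applies a phase gate to the data. With algebraic-geometry codes, $O(s)$ ancillas control $s$ such gates and tolerate $s$ readout errors (Lemma 3). The number of gates that the setting can control is thus linear in $n$.

This is too few to select an arbitrary permutation of the active modes, which takes of order $n\log n$ bits. A smaller family suffices. We arrange the active modes in $m\approx k$ rows, with the Jordan–Wigner order running along the rows, and translate the columns independently. The encoding of Sec. IV turns these fermionic translations into single-qubit gates (Lemma 4). Two endpoints in different columns land in the same row with probability $1/m$, and that row contains only $O(1)$ other particles on average. Their string can then be estimated at constant cost. Each pair of endpoints therefore costs one factor $k$, where Jordan–Wigner readout pays one factor for each endpoint.

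## IV. STATES WITHOUT A BOUND ON THE PARTICLE NUMBER

Let $m=3^a$. Choose one vector $p$ from each pair $\pm p$ of nonzero vectors in $\mathbb F_3^a$, and assign a qubit to it. With $(\sigma_0,\sigma_1,\sigma_2)=(X,Y,Z)$, define $m$ strings on these $(m-1)/2$ qubits by
$$\Gamma_u=\bigotimes_p\sigma_{p\cdot u},\qquad u\in\mathbb F_3^a. \tag{1}$$
Their letters are the words of the ternary simplex code. Two different strings differ on exactly $3^{a-1}$ qubits, an odd number, so they anticommute. Any $m-1$ of them define an encoding. For $n=4$ the nine strings are
$$XXXX,\ XYYZ,\ XZZY,\ YXYY,\ YYZX,\ YZXZ,\ ZXZZ,\ ZYXY,\ ZZYX.$$

The same strings serve as settings. The product of two different Pauli matrices is proportional to the third, and the three labels add up to zero. Hence $\Gamma_u\Gamma_v$ acts on qubit $p$ as the identity or as $\sigma_{-p\cdot(u+v)}$, up to a phase. The setting $\Gamma_z$ therefore measures all pairs with $u+v+z=0$, and these form a perfect matching of the labels other than $z$.

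These products have weight proportional to $n$ and are fragile under readout errors. Theorem C shows that on arbitrary states some loss is unavoidable. Most quadratic monomials have at least logarithmic weight in any encoding, and no redundancy is available to correct their outcomes.

## V. RELATION TO PREVIOUS WORK

*Fermionic readout.* The cost $O_q(k^q)$ [4] and the one-body variance bound $(2k+1)\|h\|_{\rm F}^2$ [5] were proved for the orbital-rotation shadows of Low [3], without errors. On arbitrary states, the cost $O_q(n^q)$ is attained with random Gaussian circuits [6], which now have logarithmic depth on all-to-all hardware [7]; related schemes are given in Refs. [8, 9]. The ternary-tree encoding attains the same order through Bell measurements with ancillas [10]. Theorem A needs no entangling gate at readout and no extra qubit.

From Ref. [1] we take the question and the idea that a known particle number can replace unmeasured occupations. We also use its site-by-site estimator of a string, and its method of summing squared signals for the lower bounds in Theorems B and C.

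*Particle number and codes.* Recovering a sparse configuration from a syndrome has been used to reduce the number of qubits [11, 12]. Those encodings give up the representation of a Majorana operator by one Pauli string. CNOT circuits alone can make at most one qubit constant on a sector of fixed particle number [13]. The ancillas of Lemma 2 arise in a different way, as their state is known only after other qubits have been read and decoded.

*Tools.* One-bit teleportation [14] and the execution of Clifford circuits by one round of Pauli measurements [15] are standard. Lemma 1 is the usual construction of good quantum codes from curves [16]. Lemma 3 adapts multiplicative secret sharing [17, 18], and the same multiplication property underlies quantum codes with addressable transversal gates [19]. The use of field inversion to spread pairs of points follows Nyberg [20]. To our knowledge, Lemma 2, the use of the strings (1) as a fermionic encoding, and the three theorems are new.

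## VI. DISCUSSION

The two lower bounds of Ref. [1] are properties of the Jordan–Wigner encoding. At low filling they are not forced by fermionic statistics, by single-qubit readout, or by a budget of one qubit per mode. In particular, the question about other encodings has a positive answer, even with readout errors of a small constant rate.

Theorem A is an asymptotic statement. Our $\alpha_q$ is very small and our $C_q$ is very large. The theorem protects the readout and says nothing about errors during the preparation of the state, and the long strings of the encoding make time evolution expensive. It does not determine the cost in the Bravyi–Kitaev or ternary-tree encodings. We do not know whether it extends to every filling below one half, what the largest tolerable error rate is, or whether one encoding can be optimal for all $k$ and $q$ at once.

## Appendix A: Proof of Theorem A

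### 1. Conventions and codes

Put $t=2q$ and $D=3t+8$. Binary vectors are added modulo two. A *readout stage* is a fixed Clifford circuit, after which some qubits are measured in Pauli bases given by the setting. Later stages act only on the qubits that remain. A sequence of stages is therefore one fixed Clifford unitary followed by one setting, and this unitary will define the encoding.

A Pauli operator is *known* if it can be computed efficiently from the setting and the recorded outcomes. Our stages act as intended up to known Pauli operators. When such an operator is moved through a later stage, it flips a known set of outcomes and leaves a known Pauli operator on the remaining qubits. It can thus be handled after the experiment, and no basis depends on an outcome. An ancilla is *clean* if it is in the state $|0\rangle$ up to a known Pauli operator.

We use the following facts about algebraic curves. Let $Q\ge16$ be a power of four.

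* There is a sequence of curves over $\mathbb F_Q$ whose genera $g\ge1$ tend to infinity with bounded ratios between consecutive terms, each with a rational point $P$ and at least $(\sqrt Q-1)g$ further rational points [21]. The values at these points of a basis of the Riemann–Roch space $\mathcal L(aP)$ can be computed in polynomial time [22].
* For a divisor $G$ of degree at least $2g-1$, $\dim\mathcal L(G)=\deg G-g+1$. Evaluation of $\mathcal L(G)$ at $\nu>\deg G$ points outside the support of $G$ is injective. The resulting code has designed distance $d=\nu-\deg G$, and its dual has designed distance $d=\deg G-2g+2$. For either code, $\lfloor(d-1-g)/2\rfloor$ errors can be found from their syndrome in polynomial time [23, 24]. In particular, $g$ errors can be found if $d\ge3g+1$.

**Lemma 1** (Check matrices)**.** *There is an infinite set of* admissible *integers $R$, in which the ratio of consecutive members is $O_q(1)$, with the following property. There are binary $R\times DR$ matrices $H_X,H_Z$ with $H_ZH_X^{\mathsf T}=0$, and a number $\tau\le R$ with $\tau=\Omega_q(R)$, such that a vector $w$ of weight at most $\tau$ can be recovered in polynomial time from $H_Xw$, and also from $H_Zw$.*

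*Proof.* Take $\sqrt Q>5D$ and $\nu=5Dg$ evaluation points. Let $\mathcal C_1\subset\mathcal C_2$ be the evaluation codes of $\mathcal L(5gP)$ and $\mathcal L((\nu-3g-1)P)$. The spaces $\mathcal C_1$ and $\mathcal C_2^\perp$ are orthogonal and have dimensions at most $5g$. They are the parity checks of $\mathcal C_1^\perp$ and $\mathcal C_2$, whose designed distances are at least $3g+1$.

Expand the symbols in a self-dual basis of $\mathbb F_Q$ over $\mathbb F_2$, which maps dual codes to dual codes. Let the rows of $H_Z$ and $H_X$ span the images of $\mathcal C_1$ and $\mathcal C_2^\perp$, with zero rows added as needed. The claim holds with $R=5g\log_2Q$ and $\tau=g$. □

The matrices define a CSS code with at least $(D-2)R=3R(t+2)$ logical qubits. We group these into $t+2$ *pointers* of $3R$ qubits, labeled by $s\in\{*,0,1,\dots,t\}$. Explicitly, there are $DR\times3R$ matrices $F_s$, whose columns are logical $X$ operators, and $3R\times DR$ matrices $G_s$, whose rows are logical $Z$ operators, such that
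$$H_ZF_s=0,\qquad G_sH_X^{\mathsf T}=0,\qquad G_sF_{s'}=\delta_{ss'}\mathbf 1. \tag{A1}$$

### 2. Ancillas from empty modes

Let $R$ be admissible, let $B=\lfloor n/[(D+1)R]\rfloor$, and suppose that $B\ge D+1$. Divide the chain into $B$ consecutive blocks, labeled cyclically, each with between $(D+1)R$ and $(D+2)R$ modes. The first $DR$ modes of a block are its *body*, and the others its *tail*. We complete each tail to length $2R$ with fictitious empty modes. They enter all formulas as zeros and have no qubits. Each block then consists of $D+2$ *pieces* of length $R$.

Choose a binary matrix $K$ with one column for each piece, in which any $t(D+2)$ columns are linearly independent. A Vandermonde matrix over a binary field with at least $(D+2)B$ elements, expanded in bits, gives such a matrix of rank
$$\ell\le t(D+2)\lceil\log_2((D+2)B)\rceil. \tag{A2}$$
After row reduction, $K$ has $\ell$ rows and contains the $\ell\times\ell$ identity. Suppose that $\ell\le B$, and assign the columns of this identity to the first tail pieces of $\ell$ different blocks. These $\ell R$ qubits are the *port*.

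On a block with body occupations $x$ and tail occupations $y$, define
$$A(x,y)=(\tilde x,y),\qquad \tilde x=x+F_*(H_Zx,\;y).$$
By Eq. (A1), $A$ is a linear involution. For a set $T$ of $t$ blocks, let $K_T$ consist of the columns of their pieces. The map $\Lambda_T=(K_T\otimes\mathbf 1_R)A^{\oplus t}$ from the occupations of these blocks to the port is injective.

**Lemma 2** (Extraction)**.** *There is a readout stage on the $n$ qubits that has, for each set $T$ of $t$ blocks, a setting with the following action. Suppose that there are at most $\tau/2$ particles and at most $\tau/2$ readout errors. Then the stage measures the occupations outside $T$, and these can be computed from the recorded outcomes. Up to a known Pauli operator, it transfers the remaining state to the port by the isometry $|z\rangle\mapsto|\Lambda_Tz\rangle$. It also leaves a fixed set of at least $(B-\ell)R$ clean ancillas.*

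*Proof. The circuit.* First apply $A$ to every block. Next, add the other pieces into the port by CNOT gates, so that the port holds the image of all pieces under $K\otimes\mathbf 1_R$.

The third step is diagonal in the $X$ basis. Let the binary vectors $\xi_b$ and $\eta_b$ label the $X$ basis of the body and the tail of block $b$, with the entries of $\eta_b$ at port and fictitious positions replaced by zero. Define the *signature* $\omega_b=(H_X\xi_b,\eta_b)\in\mathbb F_2^{3R}$, and let $V$ multiply each $X$ basis state by
$$\prod_b\prod_{d=0}^t(-1)^{\xi_b\cdot F_d\,\omega_{b-d}}. \tag{A3}$$
This is a Clifford gate that does not act on the port. Finally, measure the bodies in $T$ (active) in $X$ and the other bodies (idle) in $Z$.

*The outcomes.* Take a configuration as input. After the first two steps, the idle body $b$ is in the state $|\tilde x_b\rangle$. Expand the active bodies and all tail qubits outside the port in the $X$ basis, and consider one component, with labels $(\xi_T,\eta)$. On this component $V$ acts as a unitary $V(\xi_T,\eta)$ of the idle bodies alone.

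The gate $V$ is a product of commuting gates $(1+O+O'-OO')/2$. Here $O$ is the $X$ string on body $b$ given by a column of $F_d$, and $O'$ is the $X$ string that defines the corresponding bit of $\omega_{b-d}$. There are three cases on the component considered.

* If $b$ is active, $O$ is a number. The gate is then a sign or a shift of an idle body by a row of $H_X$.
* If $b$ is idle and $O'$ acts on a tail or an active body, $O'$ is a number. The gate shifts body $b$ by the column of $F_d$ exactly when the signature bit is one.
* If $b$ is idle and $O'$ acts on an idle body, the gate is a linear combination of shifts by that column and by a row of $H_X$.

Consequently every possible true outcome of an idle body has the form
$$o_b=x_b+F_*(H_Zx_b,y_b)+\sum_{d=0}^tF_d\,\omega'_{b,d}+H_X^{\mathsf T}v_b \tag{A4}$$
for some $v_b$. Here $\omega'_{b,d}=\omega_{b-d}$ if block $b-d$ is active. If it is idle, the last $2R$ entries of $\omega'_{b,d}$ still equal $\eta_{b-d}$.

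*Decoding.* Let $w_b$ be the readout errors on body $b$. For an idle body, Eqs. (A1) and (A4) give $H_Z(o_b+w_b)=H_Z(x_b+w_b)$. The vector $x_b+w_b$ has weight at most $\tau$ and can be recovered. Adding it to the record gives $o_b+x_b$, and
$$G_*(o_b+x_b)=(H_Zx_b,y_b),\qquad G_d(o_b+x_b)=\omega'_{b,d}.$$
The first equation gives $y_b$ and, by a second decoding, $x_b$.

For every block $b'$, at least one of the blocks $b',\dots,b'+t$ is idle. The second equation therefore gives $\eta_{b'}$ for every block, and $H_X\xi_{b'}$ for every active block. Comparing the latter with the record $\xi_{b'}+w_{b'}$ gives $H_Xw_{b'}$, and hence $\xi_{b'}$.

*The remaining state.* Fix the true outcomes $(o,\xi_T)$. We have shown that they are compatible with at most one allowed idle configuration and one value of $\eta$. For this idle configuration, the input with active occupations $z$ is mapped to a constant times
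$$\langle o|V(\xi_T,\eta)|\tilde x_{\rm idle}\rangle\;(-1)^{\varphi(z)}\;|\Lambda_Tz+z_0\rangle_{\rm port}\otimes|\eta\rangle_X .$$
The vector $z_0$ is the known contribution of the idle blocks. The function $\varphi$ comes from the expansion in the $X$ basis, and is affine and known. The first factor does not depend on $z$. Since $\Lambda_T$ is injective, $\varphi$ and $z_0$ amount to a known Pauli operator on the port. Hadamard gates turn the tail qubits outside the port into clean ancillas. □

### 3. Gates selected by the setting

Let $S=\mathrm{diag}(1,\mathrm i)$.

**Lemma 3** (Protected switches)**.** *Let $1\le s\le s'$. There is a readout stage with $s$ data qubits and $O(s')$ clean ancillas, in which only the ancillas are measured, with the following settings. For each $b\in\mathbb F_2^s$, one setting applies $\bigotimes_jS^{b_j}$ to the data, up to a known Pauli operator. A further setting measures the data in $Z$. All these settings tolerate $s'$ readout errors.*

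*Proof. The code.* Take $Q=256$ and a curve with $s'\le g=O(s')$. Choose distinct rational points $P_1',\dots,P_s'$ and $P_1,\dots,P_{12g+1}$, all different from $P$. Let $\mathcal F$ be the $\mathbb F_2$-space of those $f\in\mathcal L(6gP)$ for which $z(f)=(f(P_j'))_j$ lies in $\mathbb F_2^s$. The kernel of $z$ is $\mathcal F_0=\mathcal L(6gP-\sum_jP_j')$. By the dimension formula $z$ is onto, and we fix a linear right inverse $z\mapsto f_z$.

Let $\mathrm{ev}(f)$ list the bits $\mu(f(P_i))$ for all $i$ and all nonzero $\mathbb F_2$-linear maps $\mu:\mathbb F_Q\to\mathbb F_2$. This is an injective linear map to $O(s')$ bits. The circuit of the stage is the Clifford isometry
$$|z\rangle\mapsto|z\rangle\otimes|\mathcal F_0|^{-1/2}\sum_{f\in\mathcal F_0}|\mathrm{ev}(f_z+f)\rangle .$$
If the ancillas are read in $Z$, decoding the evaluation code of $\mathcal L(6gP)$ corrects $g$ errors and gives $z$. This is the measuring setting.

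*The bases.* A product $ff'$ of elements of $\mathcal F$ lies in $\mathcal L(12gP)$ and is determined by its values at the $P_i$. There are therefore $a_i\in\mathbb F_Q$, depending only on $b$, such that
$$\sum_jb_j\,z_j(f)z_j(f')=\sum_ia_i\,f(P_i)f'(P_i).$$
Apply an $\mathbb F_2$-linear map $\mathbb F_Q\to\mathbb F_2$ that sends $1$ to $1$. The left side is unchanged. Each term on the right becomes a symmetric $\mathbb F_2$-bilinear form in $f(P_i)$ and $f'(P_i)$, and every such form is a sum of forms $\mu(\cdot)\mu(\cdot)$. We obtain a binary vector $\beta$ with
$$\sum_jb_j\,z_j(f)z_j(f')=\sum_p\beta_p\,\mathrm{ev}(f)_p\,\mathrm{ev}(f')_p \pmod 2. \tag{A5}$$
Apply $S^{\beta_p}$ to ancilla $p$ and measure $X$. Up to the sign of the outcome, this is a measurement of $Y$ if $\beta_p=1$ and of $X$ otherwise.

*The action.* Write $|\cdot|$ for the Hamming weight and $\wedge$ for the entrywise product. Equation (A5) and the identity $|u+u'|=|u|+|u'|-2|u\wedge u'|$ show that
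$$\chi(f)=\mathrm i^{\,|\beta\wedge\mathrm{ev}(f)|-|b\wedge z(f)|}$$
is a character of $\mathcal F$. Hence $\chi(f)=(-1)^{v\cdot\mathrm{ev}(f)}$ for a computable vector $v$. The true outcome $o$ multiplies $|z\rangle$ by a constant times
$$\mathrm i^{\,|b\wedge z|}\,(-1)^{(o+v)\cdot\mathrm{ev}(f_z)}\sum_{f\in\mathcal F_0}(-1)^{(o+v)\cdot\mathrm{ev}(f)}.$$
This is the desired gate times a $Z$-type Pauli operator. It vanishes unless $o+v$ is orthogonal to $\mathrm{ev}(\mathcal F_0)$.

*Errors.* Let the record be $o+w$ with $|w|\le g$. We can write $w\cdot\mathrm{ev}(f)=\mathrm{tr}\sum_i\tilde w_if(P_i)$, where $\mathrm{tr}$ is the field trace and at most $g$ of the $\tilde w_i\in\mathbb F_Q$ are nonzero. By the orthogonality just shown, the record gives this quantity for all $f\in\mathcal F_0$. Since $\mathcal F_0$ is an $\mathbb F_Q$-space, it also gives the syndrome $\sum_i\tilde w_if(P_i)$ itself. The dual of the evaluation code of $\mathcal F_0$ has designed distance at least $3g+2$, so $\tilde w$ can be recovered. This determines $o\cdot\mathrm{ev}(f_z)$ for all $z$, and with it the Pauli operator. □

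A *switched circuit* consists of fixed Clifford gates and of layers $\bigotimes_jS^{b_j}$ on fixed sets of qubits, with freely chosen exponents. Its *size* is the sum over the layers of $\max(R,s)$, where $s$ is the number of qubits in the layer. By Lemma 3, it can be run with a number of clean ancillas proportional to its size, while tolerating $R$ readout errors.

Two kinds of gates are available in this way. Up to a Pauli operator, every single-qubit Clifford gate is $S^{b_1}(HSH)^{b_2}S^{b_3}$, with $H$ the Hadamard gate. An optional CZ gate, and hence an optional CNOT gate, is obtained up to a Pauli operator by applying $S^b$ to two bits and to their sum. Disjoint gates of either kind therefore take $O(1)$ layers.

### 4. Permutations of the modes

Let $m=3^a$ be the least power of three with $m\ge\max(k,3)$, so that $k\le m\le3k$. Consider $W$ modes, with $W$ a multiple of $tm$. Arrange them in $m$ rows labeled by the field $\mathbb F_m$, with the Jordan–Wigner order running through one row after another. Cut the rows into *cells* of $t$ consecutive modes. We use the following random permutation of the fermionic modes.

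1. Permute each cell uniformly and independently.
2. In each column $v$, move the mode in row $u$ to row $(u+a_v)^{-1}+a_v'$. Here $0^{-1}=0$, and all $a_v,a_v'\in\mathbb F_m$ are uniform and independent.

**Lemma 4** (Random permutation)**.** *In step 2, different columns move independently and each mode lands in a uniformly random row. Two modes of one column land in two given rows with probability at most $4/m^2$. The whole permutation is implemented, up to a known Pauli operator, by a switched circuit with $O_q(1)$ layers on the $W$ qubits.*

*Proof.* The first statement is immediate. For the second, let $u\ne u'$. The equation $(u+a_v)^{-1}-(u'+a_v)^{-1}=d$ has at most two solutions $a_v\notin\{-u,-u'\}$, because it then reads $u'-u=d(u+a_v)(u'+a_v)$. There are thus at most four values of $a_v$, and each determines $a_v'$.

Step 1 is a fixed sorting network of $O(t^2)$ optional fermionic swaps of neighbors in each cell. A fermionic swap consists of one CZ and three CNOT gates. The inversion in step 2 is a fixed Clifford gate. It remains to implement the translations.

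Identify Pauli strings, up to phases, with subsets of the $2W$ Majorana operators. The commutation form is $x\cdot y+|x||y|$ modulo two. Each column contains two families of $m$ Majorana operators, those with odd and those with even index, and a translation permutes each family. Let $E$ be the space of even subsets of one family. Its orthogonal complement consists of the vectors that are constant on the family. Since $m$ is odd, $E$ is nondegenerate. A permutation of the family preserves $E$ and fixes $E^\perp$ pointwise, and the spaces of different families are orthogonal.

Identify $\mathbb F_m$ additively with $\mathbb F_3^a$. Sending the Majorana operator in row $u$ to the string $\Gamma_u$ of Eq. (1) preserves the commutation form. It maps $E$ onto the Pauli strings of $(m-1)/2$ qubits, because $E$ is nondegenerate and has dimension $m-1$. Under this map, translation by $a_v$ becomes $\sigma_r\mapsto\sigma_{r+p\cdot a_v}$ on qubit $p$, which is a single-qubit Clifford gate.

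Combine these maps for all families, and choose any symplectic basis of the remaining orthogonal complement. This gives one fixed Clifford unitary that conjugates every choice of translations into a product of single-qubit Clifford gates, up to a computable Pauli operator. □

### 5. The encoding and the settings

The encoding is defined by the following sequence of stages.

1. Apply Lemma 2, with $T$ a uniformly random set of $t$ blocks.
2. Apply to the $\ell$ pieces of the port an invertible binary matrix that maps the columns of $K_T$ to the first $t(D+2)$ unit vectors. Then apply the fixed gate $A^{\oplus t}$. The active modes now occupy $t(D+2)R$ fixed qubits, in their original order.
3. Append fewer than $tm$ clean ancillas as empty modes, so that the number $W$ of modes is a multiple of $tm$. Apply the permutation of Lemma 4.
4. Choose for each of the $W$ qubits, independently, the basis $X$, $Y$ or $Z$ with probabilities $\frac14,\frac14,\frac12$. Rotate these bases to $Z$, and use the measuring setting of Lemma 3.

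All optional gates are run through Lemma 3. Qubits that are left over are read in $Z$ and ignored.

We check that there are enough ancillas. By Gaussian elimination, every invertible $\ell\times\ell$ matrix is the product of a subsequence of one fixed sequence of $O(\ell^2)$ CNOT gates. Step 2 thus has size $O(\ell^2R)$. If $k\le R$, then $W=O_q(R)$, and steps 3 and 4 have size $O_q(R)$. The demand is at most $C'(1+\ell^2)R$ clean ancillas, where $C'$ depends on $q$ but not on $B$. The supply is $(B-\ell)R$. By Eq. (A2), there is a $B_0(q)\ge D+1$ such that the supply exceeds the demand for all $B\ge B_0$.

For large $n$, take the largest admissible $R$ for which $B\ge B_0$. Then $B=O_q(1)$ and $\tau=\Omega_q(n)$. Choose $\alpha_q\le1/2$ so that $\alpha_qn\le\tau/2$, and so small that $\alpha_qn\ge1$ forces $n$ to be large enough for this choice of $R$. The hypotheses of Lemmas 2 and 3 then hold with up to $\alpha_qn$ particles and up to $\alpha_qn$ errors.

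After decoding, the record is exactly that of the following error-free experiment, whichever outcomes were flipped. The idle occupations are measured, the active modes are permuted at random, and each of their Jordan–Wigner qubits is read in a random basis as in step 4. All constructions and decodings take polynomial time. It remains to give estimators for this experiment.

### 6. Second moments

For a qubit read in step 4, let $\hat X$ be four times its outcome $\pm1$ if it was read in $X$, and zero otherwise. Define $\hat Y$ in the same way. Let $\hat Z=-3$ if the qubit was read in $Z$ and found occupied, and $\hat Z=1$ otherwise. Products of these variables over distinct qubits are unbiased for the corresponding Pauli strings. Their squares depend only on the bases and the $Z$ outcomes. The second moments of $\hat X$ and $\hat Y$ are $4$, and that of $\hat Z$ is $1$ on an empty mode and $5$ on an occupied one.

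**Lemma 5** (Particles in the rows of the endpoints)**.** *After the cell permutations, fix a configuration with at most $k$ particles and $j\le q$ pairs of modes that lie in $2j$ different columns. Let $\mathcal A$ be the event that the column step puts the two modes of each pair in a common row, and let $s$ be the number of particles in these rows. Then $\Pr(\mathcal A)=m^{-j}$ and $\mathbb E[\mathbf 1_{\mathcal A}\,9^s]=O_q(m^{-j})$.*

*Proof.* The first claim follows from Lemma 4. Condition on the permutations of the $2j$ columns. They determine $\mathcal A$ and the at most $j$ rows, and they contribute at most $2q^2$ particles to $s$. Any other column $v$, with $k_v$ particles, contributes at most $q$, and it contributes at all with probability at most $qk_v/m$. By independence, the conditional expectation of $9^s$ on $\mathcal A$ is at most
$$9^{2q^2}\prod_v\big(1+9^qqk_v/m\big)\le9^{2q^2}\exp(q9^q),$$
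because $\sum_vk_v\le k\le m$. □

*Proof of Theorem A(i).* Consider a monomial with $2j'\le2j$ endpoints, and pair the endpoints arbitrarily. Accept a copy if three conditions hold:

* all endpoints are active, which has probability $p_1\ge\binom Bt^{-1}$;
* the cell step puts them in different columns, which given $T$ has probability $p_2\ge t^{-t}$, since it suffices that they take prescribed distinct positions within their cells;
* the column step puts each pair in a common row.

If all endpoints are active, the monomial commutes with the idle occupations. Given these occupations, it equals a known sign times a monomial of the active modes. After the permutation of an accepted copy, this is a Pauli string with $X$ or $Y$ at the endpoints. Its other factors are $Z$ operators, and all but at most $q$ of them lie in the rows of the endpoints.

On an accepted copy, return the product estimator of this signed string times $m^{j'}/(p_1p_2)$. Return zero otherwise. Acceptance depends only on the setting, so the estimator is unbiased. Its second moment depends only on the diagonal of the state in the occupation basis, and on each configuration Lemma 5 bounds it by
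$$O_q\big(m^{2j'}\big)\,\mathbb E[\mathbf 1_{\mathcal A}\,5^{s+q}]=O_q(m^{j'})=O_q(k^j).\qquad\square$$

For part (ii) we use Christiansen's bound [25]: in every state of $k$ fermions,
$$\Big(\sum_{i,j,i',j'}\big|\langle c_i^\dagger c_{i'}^\dagger c_{j'}c_j\rangle\big|^2\Big)^{1/2}\le\sqrt5\,k. \tag{A6}$$
The operators conserve the particle number, so by convexity the bound holds for all states with at most $k$ particles.

*Proof of Theorem A(ii).* Combine the estimators of part (i) linearly. The estimate of an occupation is at most $2$, and it is nonzero for at most $k$ modes. The square of the diagonal part is therefore at most $4k\sum_ih_{ii}^2$.

For the off-diagonal part, condition on $T$, on the idle occupations and on the cell permutations. Let $\zeta_i=(\hat X_i+\mathrm i\hat Y_i)/4$. The estimate is $\sum_r\Phi_r$, where the sum runs over the rows and
$$\Phi_r=4m\sum_{i\ne j\ \text{in row }r}h'_{ij}\,\bar\zeta_i\zeta_j\prod_{l\ \text{between }i\text{ and }j}\hat Z_l .$$
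The Hermitian matrix $h'$ contains the known signs and the weights $1/(p_1p_2)$. It vanishes for two modes of the same column, and $\|h'\|_{\rm F}=O_q(\|h\|_{\rm F})$.

*Different rows.* Different rows consist of different qubits, so
$$\sum_{r\ne r'}\mathbb E[\Phi_r\Phi_{r'}]=\sum_{i,j,i',j'\ \text{distinct}}\theta_{iji'j'}\,h'_{ij}h'_{i'j'}\,\langle c_i^\dagger c_jc_{i'}^\dagger c_{j'}\rangle .$$
Here $\theta_{iji'j'}$ is $m^2$ times the probability that $i,j$ share one row and $i',j'$ share another. In a nonzero term each column contains at most two of the four modes. By Lemma 4, any given assignment of rows to the four modes then has probability at most $16/m^4$, and so $0\le\theta\le16$. The Cauchy–Schwarz inequality and Eq. (A6) bound the sum by $16\sqrt5\,k\|h'\|_{\rm F}^2$.

*One row.* Condition also on the column step, on the set of qubits of row $r$ that are read in $Z$, and on their outcomes. Suppose that $s_1$ particles are found there. Then $\Phi_r=4m\sum a_{ij}\bar\zeta_i\zeta_j$, with the sum over the remaining qubits of the row and $|a_{ij}|\le3^{s_1}|h'_{ij}|$. On these qubits $|\zeta_i|=1$, the variable $\zeta_i$ is unbiased for $\sigma_i^-=|0\rangle\langle1|$, and $\zeta_i^2$ averages to zero over the choice of $X$ or $Y$. Hence
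$$\mathbb E\Big|\sum a_{ij}\bar\zeta_i\zeta_j\Big|^2=\|a\|_{\rm F}^2+\sum a_{ij}\bar a_{ij'}\langle\sigma_{j'}^+\sigma_j^-\rangle+\sum a_{ij}\bar a_{i'j}\langle\sigma_i^+\sigma_{i'}^-\rangle+\sum a_{ij}\bar a_{i'j'}\langle\sigma_i^+\sigma_{j'}^+\sigma_j^-\sigma_{i'}^-\rangle,$$
with distinct indices in each sum.

These operators conserve the number $s_2$ of particles on the remaining qubits, so we may fix $s_2$. The full matrices of two-point and four-point expectations are Gram matrices with traces $s_2$ and $s_2(s_2-1)$, which bound their Frobenius norms. By Cauchy–Schwarz, the right side is at most $(1+s_2)^2\|a\|_{\rm F}^2\le9^{s_2}\|a\|_{\rm F}^2$.

The number of particles in the row is $s=s_1+s_2$. Summing over the rows and using Lemma 5 with one pair gives
$$\sum_r\mathbb E\,\Phi_r^2\le16m^2\sum_{i,j}|h'_{ij}|^2\,\mathbb E\big[\mathbf 1\{i,j\text{ share a row}\}\,9^s\big]=O_q\big(m\|h'\|_{\rm F}^2\big).$$
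Since $m\le3k$, this completes the proof of Theorem A. □

## Appendix B: Proofs of Theorems B and C

Both lower bounds use the inequality
$$\sum_{\mu<\nu}\big[\mathrm{Tr}(\sigma\,\mathrm i\gamma_\mu\gamma_\nu)\big]^2\le n, \tag{B1}$$
valid for every state $\sigma$. It holds because the covariance matrix is a real antisymmetric $2n\times2n$ matrix of operator norm at most one. For an effect $E_y$ and a quadratic monomial $O$, define the *signal* $\phi_O(y)=\mathrm{Tr}(E_yO)/\mathrm{Tr}E_y$. Write $\mathbb E_0$ for expectations in the maximally mixed state. In the state $(1+\vartheta O)/2^n$, the probability of $y$ is $1+\vartheta\phi_O(y)$ times its probability in the maximally mixed state, and $\mathbb E_0\phi_O=0$.

*Proof of Theorem B.* If $2n+1=3^a$, use the encoding and the settings of Sec. IV. Draw $z$ uniformly. For the pair $\{u,v\}$, return $2n+1$ times its measured value if $z=-u-v$, and zero otherwise. This is unbiased and has second moment $2n+1$.

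For general $n$, choose $a$ with $3^a\le2n+1<3^{a+1}$. There are $n-(3^a-1)/2<3^a$ extra qubits. Assign each to a different label $u$, and replace $\Gamma_u$ by its three products with $X$, $Y$ and $Z$ on that qubit. This gives $2n+1$ anticommuting strings, of which we keep $2n$.

Extend each setting $\Gamma_z$ in nine ways, indexed by two Pauli bases. In every pair $\{u,v\}$ with $u+v+z=0$, read the extra qubit of the earlier label in the first basis and that of the later label in the second, for some fixed order of the labels. Read the extra qubit of $z$ in the first basis. A product of two strings with labels $u\ne v$ is diagonal in an extension of $\Gamma_{-u-v}$, and a product of two strings with the same label $u$ is diagonal in an extension of $\Gamma_u$. This uses $9\cdot3^a\le9(2n+1)$ settings, and the estimator is as before.

For the lower bound, an unbiased estimator $f$ of $O$ satisfies $\mathbb E_0[f\phi_O]=1$, so that $\mathbb E_0f^2\ge1/\mathbb E_0\phi_O^2$. By Eq. (B1), one of the $n(2n-1)$ monomials has $\mathbb E_0\phi_O^2\le1/(2n-1)$. □

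*Proof of Theorem C.* Let $w_{\mu\nu}$ be the Pauli weight of $\gamma_\mu\gamma_\nu$. For fixed $\mu$ these $2n-1$ strings anticommute, so at most one is diagonal in any setting. Averaging over uniformly random settings gives $\sum_{\nu\ne\mu}3^{-w_{\mu\nu}}\le1$. At least $n$ values of $\nu$ therefore satisfy $3^{w_{\mu\nu}}\ge n-\frac12$. The set $\mathcal G$ of monomials with this property has at least $n^2$ elements.

Put $\lambda=1-2e$. The effect of a recorded bit has its eigenvalues in $[e,1-e]$. Even with feedback, the effect of the record of one copy is a tensor product of such effects. After normalization it is a product state whose Bloch vectors have length at most $\lambda$. Dividing these vectors by $\lambda$ gives a state $\sigma_y$, and a monomial of weight $w$ has $\phi_O(y)=\lambda^w\,\mathrm{Tr}(\sigma_yO)$. By Eq. (B1),
$$\sum_{O\in\mathcal G}\phi_O(y)^2\le n\,(n-\tfrac12)^{-\kappa} \tag{B2}$$
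for every record of every allowed measurement.

Let $\mathbb P_0$ and $\mathbb P_{O,\pm}$ be the distributions of the records of all $M$ copies in the maximally mixed state and in the states $(1\pm2\epsilon O)/2^n$. The chain rule and the inequality $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$ bound the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_{O,\pm}$ by $4\epsilon^2$ times the sum over the copies of $\mathbb E_0\phi_O^2$. By Eq. (B2), for some $O\in\mathcal G$ this is at most
$$\frac{4\epsilon^2M}{n\,(n-\frac12)^\kappa}$$
for both signs.

An estimate within $\epsilon$ identifies the sign, so $\mathbb P_{O,+}$ and $\mathbb P_{O,-}$ are at total variation distance at least $1/3$. One of them is then at distance at least $1/6$ from $\mathbb P_0$. By Pinsker's inequality the corresponding relative entropy is at least $1/18$, which gives the claim. □
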